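# Sharp Regret Rates for Noise-Free Iterative Learning Control with Persistent Model Mismatch and Inactive Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic regret bound of Balta, Iannelli, Smith and Lygeros for gradient-based Iterative Learning Control (ILC) contains a model mismatch term that is linear in the number of trials $T$. We determine how far it can be reduced when outputs are measured exactly, the plant sequence does not react to the controller, and the input set contains fixed-size neighborhoods of the origin and of the optimal inputs. If the optimal inputs have path length at most a known $P$, a randomized controller attains expected regret $O(\log T+\min\{P,\sqrt P\}\sqrt T)$, even if the plant changes in every trial. A matching lower bound holds for all $0\le P\le T$ on an explicit problem, with at least seven inputs and uncertainty size two, that meets the small-gain condition of the original analysis. For a fixed optimal input the worst-case rate is therefore $\log T$. It can rise to order $\sqrt T$ or more when inputs near the origin are forbidden.

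## I. Introduction

ILC improves a feedforward input over repeated trials. Each trial measures the action of the plant but not that of its adjoint, so gradients are usually formed with a nominal model. Balta et al. [1] analyze such a scheme for iteration-varying plants. With a constant step-size, their dynamic regret bound has order $1+\bar\sigma T+P$, where $\bar\sigma$ measures the mismatch and $P$ is the path length of the optimal inputs. Their remedy for the linear term assumes that the model error tends to zero. This leaves open what is achievable when the plant keeps changing unpredictably.

With exact gradients, the regret is $O(1+P)$ [2]. Using measured cost values instead, as in model-free feedback optimization [3], leads to bandit convex optimization. For smooth, strongly convex costs, the static regret there has order $\sqrt T$ up to logarithms [4], [5], and the results of [6] give dynamic regret $\tilde O(\sqrt T+P^{1/3}T^{2/3})$. Regret in ILC with additive disturbances is studied in [7], and computation without the adjoint of a fixed matrix in [8].

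An ILC trial reveals more than a cost value, since it also gives the radial derivative of the cost. This additional number changes the achievable rate. The contributions are as follows.

1. Under Assumptions 1–3 below, a randomized controller has expected regret $O(\log T+\min\{P,\sqrt P\}\sqrt T)$, for every nominal model and uncertainty size (Theorem 3).
2. On an explicit problem covered by [1, Theorem 1], no controller improves this by more than a constant factor (Theorem 6).
3. Neither access to inputs near the origin nor knowledge of $P$ can be dispensed with (Corollary 7).

Several tools are borrowed: one-point estimation by integration by parts [9], cutting planes with bandit feedback [10], maximum-determinant bases [11], backtracking after noisy tests [12], queries far from the optimum of a quadratic [5], and the hidden-block lower bound argument [13].

Section II states the problem, Section III constructs and analyzes the controller, Section IV proves the lower bounds, and Section V concludes.

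*Notation:* Unmarked norms are Euclidean or spectral, $\|x\|_A^2=x^TAx$, and $e_i$ is a coordinate vector. Positive constants $c,C$ may change between occurrences and depend only on the fixed problem data, never on $T$, $P$ or the scale $\delta$. We write $\omega(P)=\min\{P,P^2\}$.

## II. Problem Formulation

As in [1], trial $k$ applies an input $x_k$ from a closed convex set $\mathcal X\subseteq\mathbb R^n$ and returns $y_k=H_kx_k$. With $Q,R\succ0$, the cost and dynamic regret are
$$f_k(x)=\tfrac12\big(\|H_kx-r\|_Q^2+\|x\|_R^2\big),\qquad J_d(T)=\sum_{k=1}^T\big(f_k(x_k)-f_k(x_k^*)\big),$$
where $x_k^*$ minimizes $f_k$ on $\mathcal X$. A controller selects inputs from past measurements and its own random numbers.

**Assumption 1.** The plant sequence is fixed in advance, with $H_k=M+M\Delta_k$ and $\|W^{1/2}\Delta_kW^{-1/2}\|\le\gamma$. Here $M$ and $\gamma$ are known and $W=M^TQM+R$.

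**Assumption 2.** For a known $\rho>0$, the set $\mathcal X$ contains the balls of radius $\rho$ about the origin and about every $x_k^*$.

**Assumption 3.** For a known $P$, $\sum_{k<T}\|x^*_{k+1}-x^*_k\|\le P$.

Assumption 2 covers unconstrained ILC and symmetric saturation limits that the optimal inputs avoid with a margin. Assumption 3 does not force the plants to settle. For example, with $M=Q=R=r=1$, the plants $h$ and $1/h$ share the optimal input $h/(1+h^2)$, so they may occur in any order with $P=0$.

Put $A_k=H_k^TQH_k+R$ and $b_k=H_k^TQr$, so that $b_k=A_kx_k^*$. For the upper bound, rescale the input and the cost so that
$$I\preceq A_k\preceq\kappa I,\qquad \|x_k^*\|\le1,$$
with $\kappa$ known. A trial with input $x$ reveals $b_k^Tx=r^TQy_k$ and $x^TA_kx=\|y_k\|_Q^2+\|x\|_R^2$. It therefore reveals the radial derivative
$$g_k(x):=x^T\nabla f_k(x)=x^TA_k(x-x_k^*).$$
Direct expansion gives
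$$2\big(f_k(z)-f_k(m)\big)=g_k(z)-g_k(m)-b_k^T(z-m),\tag{1}$$
$$g_k(v)+\nabla g_k(v)^T(z-v)=g_k(z)-\|z-v\|_{A_k}^2.\tag{2}$$

It suffices to design a controller for $\mathcal X=\mathbb R^n$. If it requests $v\notin\mathcal X$, apply $\rho v/\|v\|$ and rescale the output. Since $\|v-x_k^*\|\ge\rho$, this multiplies the regret of the trial by at most $\kappa(1+1/\rho)^2$.

## III. Regret Analysis

At distance $\delta$ from the optimum, $g_k$ can fluctuate by order $\delta$, which hides cost differences of order $\delta^2$. However, every $g_k$ vanishes at its optimum, so a direction with large fluctuations is one in which the optimum can be located. When no such direction remains, all terms in (1) have order $\delta^2$ in most trials. A constant number of expensive measurements of the last term then suffices to halve $\delta$.

### A. The Controller

The main component is a *test* of an estimate $\hat x$, with $\|\hat x\|\le1$, at a scale $0<\delta\le2$. It maintains a list of vector-valued affine maps. The first is $z\mapsto(z-\hat x)/\delta$, and the later ones are called *cuts*. With $\Lambda$ ranging over the list, define
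$$K_i=\{z:\|\Lambda(z)\|\le i\ \ \forall\Lambda\}\quad(i=1,2),\qquad D=\{v:\|\Lambda(v)-\Lambda(0)\|\le1\ \ \forall\Lambda\}.$$
The test rejects as soon as $K_1$ is empty. Otherwise, choose $m\in K_1$ and $v_1,\dots,v_n\in D$ of largest absolute determinant, and set $B=3[v_1\cdots v_n]$. By Cramer's rule,
$$K_2\subseteq m+3D\subseteq\mathcal Z:=m+B[-1,1]^n.$$
All points of $\mathcal Z$ are within $4n\delta$ of $\hat x$.

The test uses a large constant $\Theta$ and the parameters
$$\tau=\Theta\delta^2,\quad C_1=53\kappa n^{5/2},\quad s_0=(300n^2C_1/\Theta)^2,\quad n_1=1+3n+\tbinom n2,\quad \mu_0=10^4n_1s_0.$$
It draws $j$ uniformly from $\{1,\dots,L\}$ and runs $j-1$ localization batches followed by one probing batch, each of $N$ trials. The proofs choose, in order, $\Theta$, a constant integer $N_0$, an integer $L\le C\log(4/\delta)$, and a multiple $N\le C\log^3(4/\delta)$ of $N_0$.

*Localization batch.* Apply the inputs $m+B\xi$, with independent $\xi$ of density $p(\xi)=\prod_i\cos^2(\pi\xi_i/2)$ on $[-1,1]^n$. Put
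$$G_k(\xi)=g_k(m+B\xi)/\tau,\qquad \phi(t)=\tfrac12\log(1+t^2),\qquad \psi(t)=t\phi'(t).$$
Let $\tilde\xi=(1,\xi)$, indexed from $0$. Summing over the batch, define the affine map
$$\Psi(m+B\eta)=\frac1N\sum_k\mathbb E_\xi\Big[\tilde\xi\,\phi'(G_k)\big(G_k+\nabla G_k^T(\eta-\xi)\big)\Big].$$
Its *trace* is
$$s:=\Psi_0(m)+\sum_{i=1}^n\big(\Psi_i(m+Be_i)-\Psi_i(m)\big)=\frac1N\sum_k\mathbb E_\xi\,\psi(G_k).\tag{3}$$
Since $p$ vanishes on the boundary, integration by parts shows that $\Psi_i(m+B\eta)$ is the batch average of the expectations of
$$\tilde\xi_i\psi(G_k)-\phi(G_k)\,\operatorname{div}_\xi\big(p\,\tilde\xi_i(\eta-\xi)\big)/p.\tag{4}$$
This expression needs only the measured value of $G_k$. Let $\hat\Psi$ be its sample average and $\hat s$ the trace of $\hat\Psi$. If $\hat s\ge s_0$, add the cut $13n^2\hat\Psi/\hat s$.

*Probing batch.* Let $u_k\in\mathbb R^{n_1}$ list the numbers $b_k^TBe_i$ and the values $g_k(m+B\xi)$ at $\xi=0$, $\pm e_i$ and $e_i+e_l$ for $i<l$. Any one entry can be measured in trial $k$. By (1) and quadratic interpolation,
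$$f_k(z)-f_k(m)=a(z)^Tu_k,$$
where $a(z)$ is known and $\|a(z)\|_1$ is at most an absolute constant times $n^2$ on $\mathcal Z$.

Split the batch into $N_0$ equal segments. In each, measure a uniformly chosen entry in a uniformly chosen trial, and apply $\hat x$ in the other trials. Summing over the measured pairs $(k,i)$, set
$$\hat u=\frac{n_1}{N_0}\sum e_iu_{k,i}\mathbf 1\{|u_{k,i}|\le\tau\},\qquad \hat\mu=\frac{n_1}{N_0}\sum\mathbf 1\{|u_{k,i}|>\tau\},\qquad \hat f(z)=a(z)^T\hat u.$$
The test accepts if
$$\hat\mu\le2\mu_0\quad\text{and}\quad\min_{K_1}\hat f-\min_{K_2}\hat f\le\delta^2/8,\tag{5}$$
and rejects otherwise. On acceptance it returns $x'$, the projection onto the unit ball of a minimizer of $\hat f$ on $K_2$. Thus $\|x'-\hat x\|\le2\delta$ always holds.

*Outer loop.* Choose an even integer $C_2$ such that $LN\le C_2/\delta$ for all $\delta\le2$, and a power of two $\delta_{\min}\le2$. Start from $(\hat x,\delta)=(0,2)$.

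A *window* consists of $2/\delta$ slots of $C_2/\delta$ trials each. Run the test in one uniformly chosen slot and apply $\hat x$ in all remaining trials. At the end of the window, update
$$(\hat x,\delta)\leftarrow\begin{cases}(x',\max\{\delta/2,\delta_{\min}\})&\text{after acceptance},\\(\hat x,\min\{2\delta,2\})&\text{after rejection}.\end{cases}$$

### B. Analysis of the Test

Let $x^\star$ be the optimal input in the first trial of the slot, and let $d=\max\{\delta,\|\hat x-x^\star\|\}\le2$. Call the slot *steady* if $\|x_k^*-x^\star\|\le d^2/(64\kappa)$ throughout it.

**Lemma 1 (Localization).** *In a steady slot, consider a run of $L$ localization batches, stopped if $K_1$ becomes empty. With probability at least $1-10^{-5}$:*

*(i) Every cut $\Lambda$ is within $1/4$, on the set $K_2$ preceding it, of an affine map $\Lambda^\circ$ satisfying*
$$\|\Lambda^\circ(z)\|\le d^2/(16\delta^2)\quad\text{whenever }\|z-x^\star\|\le d^2/64.$$

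*(ii) At most $C\log(4/\delta)$ batches have $s>2s_0$, with $C$ independent of $L$ and $N$.*

*Proof.* We have $\phi(G_k)\le C\log(4/\delta)$ and $\mathbb E(\partial_ip/p)^2=\pi^2$. Given the past, each coefficient of the sample average of (4) therefore has variance at most $C\log^2(4/\delta)/N$. For $N\ge CL\log^2(4/\delta)$, Chebyshev's inequality gives, with the stated probability,
$$\sup_{\mathcal Z}\|\hat\Psi-\Psi\|\le s_0/(52n^2)$$
in all batches. Then $|\hat s-s|\le s_0$. So every batch with $s>2s_0$ creates a cut, and $s\le2\hat s$ whenever a cut is created.

(i) Take $\Lambda^\circ=13n^2\Psi/\hat s$, which is within $1/4$ of $\Lambda$ on $\mathcal Z$. For the stated $z$ we have $|g_k(z)|\le\kappa d^2$, and $\|z-v\|\le6nd$ for all $v\in\mathcal Z$. Identity (2), the inequality $(\phi')^2\le\psi$, and (3) give
$$\|\Psi(z)\|\le\sqrt{n+1}\,\sqrt s\;37\kappa n^2d^2/\tau\le C_1\sqrt s\,d^2/\tau.$$
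Hence $\|\Lambda^\circ(z)\|\le(13\sqrt2/300)\,d^2/\delta^2\le d^2/(16\delta^2)$.

(ii) Suppose a cut leaves $K_1$ nonempty, and let $h=\max_i\|\Lambda(v_i)-\Lambda(0)\|$. The cut has trace $13n^2$ and has norm at most one somewhere in $\mathcal Z$. Thus $13n^2\le1+6nh$, and $h\ge2n$.

If a linear functional reaches $h$ on a symmetric convex body, the part where its modulus is at most one has relative volume at most $n/h$. Indeed, the central section is the largest, and the body contains a double cone over it. The cut therefore at least halves the volume of $D$.

On the other hand, each $\Lambda^\circ$ is $C_3/\delta^2$-Lipschitz for some $C_3\ge1$, because $\phi'$ and $\nabla g_k|_{\mathcal Z}$ are bounded. For $v\in D$, both $m$ and $m+v$ lie in $K_2$, so the linear part of $\Lambda-\Lambda^\circ$ has norm at most $1/2$ at $v$. By induction, $D$ always contains the ball of radius $\delta^2/(2C_3)$. There are thus at most $1+n\log_2(2C_3/\delta)$ cuts. ∎

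**Lemma 2 (Correctness of the Test).** *In a steady slot, both of the following hold with probability at least $1-10^{-4}$:*

*(a) If $\|\hat x-x^\star\|\le\delta$, the test accepts.*

*(b) If the test accepts, then $\|x'-x^\star\|\le\delta/4$.*

*Proof.* Couple the first $j-1$ batches with the run of Lemma 1, which is independent of $j$. Choose $L$ at least $10^5$ times the bound in Lemma 1(ii). Except with probability $2\cdot10^{-5}$, part (i) holds and the probing batch, if reached, has $s\le2s_0$. Here $s$ is defined by (3), whichever inputs are applied.

In the probing batch, put
$$\mu=\frac1N\#\{(k,i):|u_{k,i}|>\tau\},\quad \mathcal G=\{k:\|u_k\|_\infty\le\tau\},\quad \bar f=\frac1N\sum_{k\in\mathcal G}\big(f_k-f_k(m)\big).$$
For a large constant $N_0$, Chebyshev's inequality gives $|\hat\mu-\mu|\le\mu_0$ and $\|\hat u-\mathbb E\hat u\|_\infty\le\mu_0\tau$, except with probability $10^{-5}$. Assume all these events.

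If $\hat\mu\le2\mu_0$, then $\mu\le3\mu_0$ and $\|\hat u-N^{-1}\sum_{\mathcal G}u_k\|_\infty\le4\mu_0\tau$. Since $\mu_0\tau$ is proportional to $\delta^2/\Theta$, a large $\Theta$ then ensures
$$\sup_{\mathcal Z}|\hat f-\bar f|\le\delta^2/512,\qquad\nabla^2\bar f\succeq I/2.\tag{6}$$
The minimizer $\bar x$ of $\bar f$ solves $\sum_{\mathcal G}A_k(\bar x-x_k^*)=0$. Consequently,
$$\|\bar x-x^\star\|\le d^2/64\le d/32,\qquad d\le\tfrac{32}{31}\max\{\delta,\|\bar x-\hat x\|\}.\tag{7}$$

(a) Here $d=\delta$, and induction on the cuts using Lemma 1(i) gives $x^\star\in K_1$.

Let $\alpha_0+\sum_i\alpha_i\xi_i$ be the affine part of $G_k$. On the cube, the remainder is at most $9\kappa n^2/\Theta$. Since $\nabla g_k(m)=b_k+2A_k(m-x_k^*)$, we also have $|b_k^TBe_i/\tau-\alpha_i|\le18\kappa/\Theta$. Take $\Theta$ large enough that both bounds are at most $1/16$.

Every $k\notin\mathcal G$ then has $\max_{i\ge0}|\alpha_i|\ge1/4$. By symmetry and $\Pr(|\xi_i|\ge1/2)>0.18$, its affine part has modulus at least $1/8$ with probability at least $0.09$. Hence $\mathbb E\psi(G_k)\ge0.09/257$. Together with (3) and $s\le2s_0$, this gives $\mu\le\mu_0$, so the first condition in (5) holds. The second follows from (6) and
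$$\bar f(x^\star)-\bar f(\bar x)\le\tfrac\kappa2\max_k\|x^\star-x_k^*\|^2\le\delta^2/2048.$$

(b) Suppose the test accepts and $\|\bar x-\hat x\|>2\delta$. Let $z$ minimize $\bar f$ on $K_1$, and put
$$\varrho=\|\bar x-z\|>\delta,\qquad t=\delta^2/\varrho^2,\qquad z'=z+t(\bar x-z).$$
Then $\|z'-\hat x\|\le2\delta$, and $d\le2.1\varrho$ by (7). Inductively over the cuts,
$$\|\Lambda(z')\|\le(1-t)\|\Lambda^\circ(z)\|+t\|\Lambda^\circ(\bar x)\|+\tfrac14\le\tfrac54+\tfrac12+\tfrac14=2.$$
So $z'\in K_2$. Convexity and (6) give $\bar f(z)-\bar f(z')\ge t\varrho^2/4=\delta^2/4$, which contradicts (5).

Thus $\|\bar x-\hat x\|\le2\delta$ and $d\le2.1\delta$. Induction with Lemma 1(i) now gives $\bar x\in K_2$. By (6), every minimizer of $\hat f$ on $K_2$ is within $\delta/8$ of $\bar x$, and by (7) it is within $\delta/4$ of $x^\star$. Projection onto the unit ball does not increase the latter distance. ∎

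### C. Dynamic Regret

**Theorem 3 (Regret with Persistent Mismatch).** *Under Assumptions 1–3, for every $T\ge2$, the controller with a suitable $\delta_{\min}$ satisfies*
$$\mathbb EJ_d(T)\le C\big(\log T+\min\{P,\sqrt P\}\sqrt T\big).$$

*Proof.* Extend the plant sequence by repeating $H_T$. Define the *excess* of a state $(\hat x,\delta)$ relative to a point $z$ as $(\|\hat x-z\|/\delta-1/2)_+^2$. For window $i$, let:

- $U_i$ be the excess relative to the first optimal input of the window;
- $P_i$ be the path length in the window, including the transition to the next one;
- $\chi_i$ be the indicator of $\delta_i=\delta_{\min}$, and $l_i=\log_2(\delta_{i+1}/\delta_i)$.

The window has $2C_2/\delta_i^2$ trials. Apart from at most $N_0$ inputs of norm at most $6$, all its inputs are within $4n\delta_i$ of $\hat x$. Its regret is therefore at most
$$C\big(1+U_i+\omega(P_i)/\delta_i^2\big).\tag{8}$$

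Condition on the past and on the chosen slot. Let $U$ and $U'$ be the excesses of the old and new states relative to $x^\star$.

Suppose first that the conclusions of Lemma 2 hold. Acceptance gives $U'=0$ and $l_i=-1+\chi_i$. Rejection implies $\|\hat x-x^\star\|>\delta_i$, so $\delta_i<2$, $l_i=1$, $U\ge1/4$ and $U'\le U/4$. In both cases,
$$l_i+64U'\le-1+\chi_i+24U.$$
For an arbitrary outcome, $\sqrt{U'}\le2\sqrt U+9/2$, and so
$$l_i+64U'\le-1+3000(1+U).$$
If the slot is not steady, its path length $P'$ satisfies $1+U\le2d^2/\delta_i^2\le128\kappa P'/\delta_i^2$. Thus, for every slot,
$$\mathbb E[l_i+64U']\le-\tfrac12+\chi_i+25U+CP'/\delta_i^2.$$

Averaging over the $2/\delta_i$ slots bounds the last term by $CP_i/\delta_i$, which is at most $1/4+C\omega(P_i)/\delta_i^2$. The optimal inputs involved differ by at most $\min\{P_i,2\}$, so the triangle inequality gives
$$U\le\tfrac65U_i+C\omega(P_i)/\delta_i^2,\qquad U_{i+1}\le2U'+C\omega(P_i)/\delta_i^2.$$
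The nonnegative potential $\Phi_i=\log_2(\delta_i/\delta_{\min})+32U_i$ therefore satisfies
$$\mathbb E[\Phi_{i+1}-\Phi_i\mid\text{past}]\le-\tfrac14-2U_i+\chi_i+C\omega(P_i)/\delta_{\min}^2.$$

Sum over the windows that begin by time $T$. There are at most $T$ of them, and whether a window is included is determined by its past. Moreover, $U_1=0$, $\sum_i\chi_i\le1+T\delta_{\min}^2$ and $\sum_i\omega(P_i)\le\omega(P)$. With (8), this yields
$$\mathbb EJ_d(T)\le C\big(1+\log(2/\delta_{\min})+T\delta_{\min}^2+\omega(P)/\delta_{\min}^2\big).$$
We may assume $P\le2T$. Taking the largest power of two with $\delta_{\min}^2\le1/T+\sqrt{\omega(P)/T}$ proves the claim. ∎

No small-gain condition is needed, and no estimate of $H_k$ is formed. For $P=0$, the linear mismatch term of [1] is replaced by $\log T$.

## IV. Fundamental Limitations

Throughout this section,
$$n\ge7,\qquad M=Q=I,\qquad R=\lambda I\ \ (\lambda\ge2),\qquad\gamma=2,\qquad r\ne0.\tag{9}$$
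Unless stated otherwise, $\mathcal X$ contains the ball of radius $\|r\|$ about the origin. Since $\|x_k^*\|\le\|r\|/2$, Assumption 2 holds. Every plant with $\|H\|\le1$ satisfies Assumption 1, and the regret of a trial is at least $\|x_k-x_k^*\|^2$.

The small-gain quantity of [1] is $w\gamma=2/(1+\lambda)<1$. Hence [1, Theorem 1] applies when $\mathcal X$ is compact.

### A. Plants with a Common Optimal Input

Let $\mathbb S$ be the space of symmetric $3\times3$ matrices, with the Frobenius inner product. The adjugate is a quadratic map on $\mathbb S$ that vanishes on matrices of rank one. Denote its polarization by
$$X\times Y=\operatorname{adj}(X+Y)-\operatorname{adj}X-\operatorname{adj}Y.$$
For a small $a>0$ and $\theta\in\Omega=[0,a]^2$, put $V_\theta=vv^T/\|v\|^2$, where $v=(\theta_1,\theta_2,1)$. Write $X^\circ=X-(\operatorname{tr}X)V_0$. For $\zeta=(S,\beta)\in\mathbb S\times\mathbb R$, define
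$$\ell(X)=\beta\operatorname{tr}X-\langle S,X^\circ\times V_\theta\rangle,\qquad q(X)=(\operatorname{tr}X)\,\ell(X)-\langle S,\operatorname{adj}X\rangle.$$
Since $V_\theta\times V_\theta=0$, we have $\ell(X)=\ell(V_\theta)\operatorname{tr}X-\langle S,X\times V_\theta\rangle$. The derivative of $q$ at $V_\theta$ is therefore $2\ell$. Thus $V_\theta$ is a stationary point of $q/2-\ell$ for every $\zeta$.

At $\theta=0$ and $\zeta=(I,3)$, the form $q$ equals
$$q_0(X)=\tfrac12\|X\|_F^2+X_{33}\operatorname{tr}X+\tfrac32(\operatorname{tr}X)^2\ge\tfrac13\|X\|_F^2.$$
Draw $\zeta=(I,3)+a\xi$, where $\xi$ has the seven-dimensional version of the density $p$.

Fix a small $\nu>0$. Identify the first six input coordinates $z$ linearly with $X\in\mathbb S$, in such a way that $\nu q_0(X)=(\lambda+\frac12)\|z\|^2$. Define $A$ and $b$ by $z^TAz=\nu q(X)$ and $b^Tz=\nu\ell(X)$. For small $a$ we have $I/4\preceq A-\lambda I\preceq I$. Also $\|b\|=O(\sqrt\nu)$, so
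$$\Sigma:=A-\lambda I-bb^T/\|r\|^2\succ0.$$
With an independent, uniformly random linear isometry $O:\mathbb R^6\to r^\perp$, define
$$Hx=(b^Tz)\,r/\|r\|^2+O\Sigma^{1/2}z.\tag{10}$$

Then $r^THx=b^Tz$ and $\|Hx\|^2=z^T(A-\lambda I)z$. Hence $\|H\|\le1$, and the optimal input is $x^*(\theta)=(V_\theta,0)$ for every draw. The map $\theta\mapsto x^*(\theta)$ is bi-Lipschitz.

Each trial uses a fresh draw of $(\zeta,O)$. All draws can be made in advance, so a lower bound on the averaged regret also holds for some fixed plant sequence.

Call $x$ *near* if $\|x-x^*(0)\|\le r_0$, where $r_0>0$ is small enough to force $\operatorname{tr}X\ge1/2$. Reduce $a$ so that $\|x^*(\theta)-x^*(0)\|\le r_0/2$ on $\Omega$. Let $\mathbb P_\theta^x$ be the law of $Hx$, and let $d_H^2(\mathbb P,\mathbb P')=1-\int\sqrt{d\mathbb P\,d\mathbb P'}$ be the squared Hellinger distance.

**Lemma 4 (Information in One Trial).** *For sufficiently small $a$ and all $\theta,\theta'\in\Omega$:*

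*(i) If $x$ is near, then $d_H^2(\mathbb P^x_\theta,\mathbb P^x_{\theta'})\le C\|\theta-\theta'\|^2\|x-x^*(0)\|^2$.*

*(ii) For every $x$ there is a $C$-Lipschitz function $h_x:\Omega\to[-1,1]$, depending only on $x$, such that*
$$h_x(\theta)^2\,d_H^2(\mathbb P^x_\theta,\mathbb P^x_{\theta'})\le C\|\theta-\theta'\|^2.$$
*Either $h_x\equiv1$, which is the case for near $x$, or one partial derivative of $h_x$ has modulus at least $c$ throughout $\Omega$.*

*Proof.* Put $E=(-\operatorname{adj}X,0)$ and $F_\theta=(-X^\circ\times V_\theta,\operatorname{tr}X)$. The pair $(\langle\zeta,E\rangle,\langle\zeta,F_\theta\rangle)$ determines $q(X)$ and $\ell(X)$. Given this pair, the output (10) is uniform on a sphere that does not depend on $\theta$. It therefore suffices to compare the laws of the pairs.

Take a unit vector $Z\perp E$ with $\langle Z,F_\theta\rangle\ne0$, and set
$$\Gamma=I+Z(F_{\theta'}-F_\theta)^T/\langle Z,F_\theta\rangle.$$
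The pair generated by $(\theta',\zeta)$ equals the pair generated by $(\theta,\Gamma\zeta)$. The square root of the density of $\zeta$ is Lipschitz and compactly supported. A change of variables thus bounds the Hellinger distance between $\zeta$ and $\Gamma\zeta$ by $C\|\Gamma-I\|$ when $\|\Gamma-I\|\le1/2$, and this bound is trivial otherwise. Hence
$$|\langle Z,F_\theta\rangle|\,d_H(\mathbb P^x_\theta,\mathbb P^x_{\theta'})\le C\|X^\circ\|_F\|\theta-\theta'\|.\tag{11}$$
The choice $Z=(0,1)$ proves (i). It also proves (ii), with $h_x\equiv1$, when $x$ is near or $|\operatorname{tr}X|\ge c\|X\|_F>0$. For $X=0$ the output is zero. By homogeneity, it remains to treat $\|X\|_F=1$ with small trace.

We claim that for nonzero traceless $X$, the value and the two first derivatives of $\theta\mapsto X\times V_\theta$ at zero span a space of dimension at least two. Write $X=\begin{pmatrix}Y&u\\u^T&-\operatorname{tr}Y\end{pmatrix}$. These matrices are
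$$\begin{pmatrix}\operatorname{adj}Y&0\\0&0\end{pmatrix},\qquad-\begin{pmatrix}\operatorname{adj}(ue_i^T+e_iu^T)&(\operatorname{adj}Y)e_i\\e_i^T\operatorname{adj}Y&0\end{pmatrix},\quad i=1,2.$$
On $2\times2$ matrices the adjugate is linear and invertible. If $Y\ne0$, the first matrix is nonzero and one of the others has a nonzero off-diagonal block. If $Y=0$, then $u\ne0$ and the last two are independent. This proves the claim.

By compactness, for unit $X$ with small trace, the linear map
$$Z_0\in\mathbb S\mapsto\big(h(0),\nabla h(0)\big),\qquad h(\theta)=\langle(Z_0,0),F_\theta\rangle,$$
has second singular value at least $c$. Some unit $Z_0\perp\operatorname{adj}X$ therefore has $|h(0)|+\|\nabla h(0)\|\ge c$.

The function $h$ and its first two derivatives are uniformly bounded. So for small $a$, either $h$ or one of its partial derivatives has modulus at least $c$ throughout $\Omega$. Apply (11), taking $h_x\equiv1$ in the first case and $h_x=h/C$ in the second. ∎

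We also use a standard property of adaptive experiments. Stop a controller just before the measurement in trial $t$, where $t$ is a bounded stopping time. If $\sum_{k<t}d_H^2(\mathbb P_\theta^{x_k},\mathbb P_{\theta'}^{x_k})\le\eta$ on every record, then the laws of the stopped record under $\theta$ and $\theta'$ satisfy
$$d_H^2\le\eta,\qquad d_{TV}\le\sqrt{2\eta}.\tag{12}$$
To see this, fix the controller's random numbers and use induction on the horizon. If the first measurement contributes $u$, the affinity $1-d_H^2$ is at least $(1-u)(1-\eta+u)\ge1-\eta$.

**Lemma 5 (Detecting a Change).** *Let $0<\sigma\le a$ and $\sigma^2N\ge1$. Let $\mathcal J_0$ and $\mathcal J_\sigma$ be the expected regrets of any controller over $N$ trials with $\theta=0$ and $\theta=(\sigma,0)$, respectively. Then $\mathcal J_0\ge c$ or $\mathcal J_\sigma\ge c\sigma^2N$.*

*Proof.* For a small constant $\epsilon\le r_0^2$, let $\mathcal E$ be the event $\sum_k\|x_k-x^*(0)\|^2\le\epsilon$. If $\mathcal J_0\le\epsilon/4$, this event has probability at least $3/4$ under $\theta=0$.

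Stop when the sum first exceeds $\epsilon$ or the trials end. All measured inputs are near, so Lemma 4(i) and (12) show that $\mathcal E$ has probability at least $1/2$ under $\theta=(\sigma,0)$. On $\mathcal E$, the regret for that parameter is at least $c\sigma^2N-\epsilon\ge c\sigma^2N/2$. ∎

### B. The Matching Lower Bound

**Theorem 6 (Optimality of the Rate).** *For problem (9), every $T\ge2$, every $0\le P\le T$ and every randomized controller, some plant sequence satisfying Assumptions 1–3 gives*
$$\mathbb EJ_d(T)\ge c\big(\log T+\min\{P,\sqrt P\}\sqrt T\big).$$

*Proof.* It suffices to establish the two terms separately.

*The logarithmic term.* Draw $\theta$ uniformly from $\Omega$ and keep it fixed, so that the path length is zero. Choose a small $\epsilon\in(0,1)$ and then a large integer $L$. Let $\mathcal C_j$ be the cell containing $\theta$ in the grid of side $\delta_j=aL^{-j}$. Define
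$$\iota_j(x)=\frac{\delta_j^2}{\inf_{\mathcal C_j}h_x^2}\in[\delta_j^2,\infty],\qquad t_j=\min\Big\{t:\sum_{k\le t}\iota_j(x_k)>\epsilon\Big\}.$$
Then $\iota_{j+1}\le\iota_j/L^2$ and $t_j\le t_{j+1}\le1+\delta_{j+1}^{-2}$. Compare each parameter in $\mathcal C_j$ with a fixed point of that cell. For small $\epsilon$, Lemma 4(ii) and (12) give:

($*$) Given $\mathcal C_j$, the joint law of $\theta$ and $(x_1,\dots,x_{t_j})$ is within total variation $1/10$ of a law under which $\theta$ is uniform on $\mathcal C_j$ and independent of these inputs.

We show that the interval $I_j=(t_j,t_{j+1}]$ has expected regret at least $c$.

First, $\iota_{j+1}(x)>\epsilon/4$ is impossible for large $L$ if $h_x\equiv1$. Otherwise it forces $|h_x(\theta)|\le C\delta_{j+1}/\sqrt\epsilon$. For fixed $x$, the derivative bound in Lemma 4 confines this to a fraction $C/(L\sqrt\epsilon)\le1/10$ of $\mathcal C_j$. Applying ($*$) to $x=x_{t_j}$ shows that, with probability at least $4/5$,
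$$\sum_{k\le t_j}\iota_{j+1}(x_k)\le\frac{\epsilon}{L^2}+\frac\epsilon4\le\frac\epsilon2,\qquad\text{and hence}\qquad\sum_{k\in I_j}\iota_{j+1}(x_k)>\frac\epsilon2.\tag{13}$$

Second, let $\bar x_j$ be the mean input on $I_j$, or zero if $I_j$ is empty. It is determined by $\mathcal C_{j+1}$ and the inputs up to $t_{j+1}$. By ($*$) at level $j+1$ and the bi-Lipschitz property, with probability at least $4/5$,
$$\|\bar x_j-x^*(\theta)\|\ge c\delta_{j+1}.\tag{14}$$

Suppose both events occur, which has probability at least $3/5$. If some input in $I_j$ is not near, it costs at least $r_0^2/4$. Otherwise (13) gives $|I_j|>\epsilon/(2\delta_{j+1}^2)$. By convexity and (14), the regret on $I_j$ is then at least $|I_j|\,\|\bar x_j-x^*(\theta)\|^2\ge c\epsilon$.

The intervals are disjoint, and for large $T$ the first $\lfloor c\log T\rfloor$ of them surely end by time $T$. Summing proves the bound. For bounded $T$, the first trial already has expected regret at least $c$.

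*The path length term.* Let $P>0$, and let $C_0$ be a Lipschitz constant of $x^*(\cdot)$. Set
$$\sigma=\min\{a,P/(2C_0)\},\qquad m=\lfloor P/(2C_0\sigma)\rfloor\ge1,$$
so that $m\sigma^2\ge c\,\omega(P)$. If $\sigma^2T<1$, then $\omega(P)T\le C$ and the logarithmic bound suffices. Otherwise, divide time into blocks of length
$$N=\Big\lceil\max\big\{\sigma^{-2},\sqrt{T/(m\sigma^2)}\big\}\Big\rceil\le T.$$
Either $m=1$, or $\sigma=a$ and $m\le CT$. In both cases there are at least $c\sqrt{\omega(P)T}$ full blocks.

Mark each full block independently with probability $\alpha=1/(2\sigma^2N)\le1/2$. Use $\theta=(\sigma,0)$ in the first $m$ marked blocks and $\theta=0$ elsewhere. The path length is at most $2C_0\sigma m\le P$.

The expected number of marks is at most $\alpha T/N\le m/2$. Each block is therefore preceded by fewer than $m$ marks with probability at least $1/2$. Given any such past, Lemma 5 bounds its expected regret below by
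$$(1-\alpha)\mathcal J_0+\alpha\mathcal J_\sigma\ge c.$$
Summing over the blocks completes the proof. ∎

### C. Role of the Assumptions

**Corollary 7.** *Consider problem (9).*

*(i) If $\mathcal X$ is instead the ball of near inputs, every controller has expected regret at least $c\sqrt T$ on some sequence with a constant optimal input at distance at least $r_0/2$ from the boundary.*

*(ii) A controller with expected regret at most $\bar J$ on all admissible sequences of path length zero has expected regret at least $cT/(1+\bar J)$ on some admissible sequence of path length at most one.*

*Proof.* (i) All inputs are now near. Repeat the proof of Lemma 5 with $N=T$, $\sigma=aT^{-1/4}$ and threshold $\epsilon\sqrt T$. In (12) we may take $\eta=Ca^2\epsilon$. For small $\epsilon$, either $\mathcal J_0\ge\epsilon\sqrt T/4$ or $\mathcal J_\sigma\ge(ca^2-\epsilon)\sqrt T/2$.

(ii) Let $\sigma=\min\{a,1/(2C_0)\}$. Take $\lceil C(1+\bar J)\rceil$ disjoint blocks of the largest possible common length $N$. If $\sigma^2N<1$, the claimed bound is at most a constant, and the first trial suffices.

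Otherwise, under $\theta=0$, some block has expected regret below the first constant in Lemma 5. Use $\theta=(\sigma,0)$ in that block only. Lemma 5, with the earlier trials treated as part of the controller's randomization, gives regret at least $c\sigma^2N$. ∎

Part (i) shows that a constraint which is inactive at the optimum can raise the regret from order $\log T$ to at least order $\sqrt T$. Part (ii) shows that no single controller attains the optimal rates for both $P=0$ and $P=1$.

## V. Conclusion

Under Assumptions 1–3, the worst-case dynamic regret of noise-free ILC has order $\log T+\min\{P,\sqrt P\}\sqrt T$ for $0\le P\le T$. Sublinear regret therefore does not require the model error to vanish, although the exact-gradient rate $1+P$ is unattainable in general.

The upper bound holds for every nominal model and uncertainty size, whereas the lower bound is proved only for problem (9). Whether smaller $\gamma$ or fewer inputs permit a better rate remains open. The controller has large constants and relies on exact measurements, and its computational cost has not been addressed.
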